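# Testing Item Independence in Auctions: A Sharp $1-1/e$ Threshold for Additive Bidders with Regular Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample-based guarantees for multi-item auctions usually assume that each bidder's item values are independent, a property that takes exponentially many samples to verify. We determine how much revenue can be certified without trusting it. Consider any number of independent additive bidders with values in $[0,1]$. A tester-learner must accept when item values are independent and regular. Whenever it accepts, its auction must compete with the optimal auction for the true, possibly correlated, distribution. For every fixed $\epsilon>0$, we give a polynomial-time tester-learner whose auction is $\eta$-Bayesian incentive compatible and earns a $1-1/e-\epsilon$ fraction of the optimum, less an additive $\eta$. Conversely, for a small enough constant $\eta$, the fraction $1-1/e+\epsilon$ requires a number of samples exponential in the number of items, even with one bidder. Our tester looks only at pairs of items, while the lower bound holds even under a promise of $k$-wise independence for $k$ linear in the number of items.

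## 1. Introduction

Independence across items is what makes multi-item auctions learnable. When it holds, polynomially many samples determine a nearly optimal auction (Gonczarowski & Weinberg, 2018). When it fails, exponentially many may be needed (Dughmi et al., 2014), and simple auctions may earn a vanishing fraction of the optimum (Hart & Nisan, 2019). A seller with polynomially many samples cannot verify that the assumption holds.

Testable learning (Rubinfeld & Vasilyan, 2023) is designed for assumptions of this kind. An algorithm may reject data that violate the assumption, but whenever it accepts, its guarantee must hold. Kher & Zampetakis (2025) brought this framework to mechanism design. They test regularity in single-item auctions, using the revenue of nearby regular distributions as the benchmark, and they ask whether the product assumption can be tested too. We take up that question for independence across items, with the true optimum as the benchmark.

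> *Question: What fraction of the optimal revenue can a seller **certify** when item independence is not taken on trust?*

**Our Contribution.** For independent additive bidders with bounded regular values, the answer is exactly $1-1/e$. Every smaller fraction can be certified in polynomial time, up to small additive errors in revenue and incentives. Every larger fraction needs exponentially many samples.

### 1.1. Our Results

There are $n$ additive bidders and $m$ items, with values in $[0,1]$. Independence across *bidders* is assumed throughout and is not tested (see Remark 8). Each bidder's item values may have any joint law.

**(1) Certifying $1-1/e$ (Theorem 4).** For fixed $\epsilon$, our algorithm uses $\mathrm{poly}(n,m,1/\eta)$ samples and time. It accepts whenever each bidder's values are pairwise independent and regular. On any input that it accepts, it returns, with high probability, an $\eta$-Bayesian incentive compatible auction with revenue at least $(1-1/e-\epsilon)OPT-\eta$. A variant also accepts irregular marginals and certifies $\frac12(1-1/e)-\epsilon$. The degree of the polynomial is $\exp(O(\epsilon^{-7}))$, so the theorem locates the threshold without giving a practical algorithm.

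**(2) A Matching Lower Bound (Theorem 5).** For a small constant $\eta$, certifying $1-1/e+\epsilon$ takes $e^{\Omega(m)}$ samples. This holds for one bidder and for testers that need only accept regular product distributions. It also holds for learners that are promised regular marginals and $\Omega(m)$-wise independence.

**Novelty of Results.** To our knowledge, these are the first tester-learners for multi-item auctions and the first tight revenue guarantee under limited independence across items. They separate learning from testable learning: near-optimal revenue is learnable for regular product distributions, but only a $1-1/e$ fraction is certifiable. They also show that, in the worst case, no subexponential test improves on checking pairs of items.

### 1.2. Related Works

**Learning and certifying auctions.** Cai & Daskalakis (2017) learn constant-factor approximations for independent items, and Gonczarowski & Weinberg (2018) learn nearly optimal auctions. For one buyer with independent items, Lin et al. (2026) compress near-optimal menus to linear size. Brustle et al. (2020) and Cai & Oikonomou (2021) allow dependence described by graphical models. All these guarantees are conditional on the model. Ma (2026) computes revenue upper bounds for given joint laws, and from samples when all values are i.i.d.

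**Limited independence.** Caragiannis et al. (2021) show that several constant-factor guarantees, including one for a single additive buyer, survive under pairwise independence. Gravin & Wang (2024) show that Myerson's single-item mechanism is robust to 3-wise, but not to pairwise, independence of bidders.

**Techniques.** We build on the following ideas.

- The core–tail decomposition is due to Li & Yao (2013) and Babaioff et al. (2014).
- Selling permits to buy at cost appears in Cai & Zhao (2019).
- Integrating revenue over a random scaling of prices is from Chawla et al. (2019).
- Reductions to single-bidder problems appear in Alaei et al. (2012) and Cai et al. (2012).
- Hiding an exponentially large random support is standard in lower bounds (Dughmi et al., 2014; Rubinfeld & Vasilyan, 2023).
- Balseiro et al. (2021) found that delay differential equations govern approximately truthful pricing. Our hard instance uses an explicitly solvable equation of this kind.

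## 2. Preliminaries

### 2.1. Auction Model

Bidder $i$ draws $v_i\in[0,1]^m$ from $D_i$, and $\mathbf D=\prod_iD_i$. A mechanism maps every profile of reports in $[0,1]^{n\times m}$ to a random allocation and nonnegative payments. Let $x_i(v)\in[0,1]^m$ and $p_i(v)$ be bidder $i$'s expected allocation and payment on reporting $v$ when the others are truthful.

The mechanism is *individually rational* (IR) if $v\cdot x_i(v)-p_i(v)\ge0$ for all $i,v$. It is *$\eta$-Bayesian incentive compatible* ($\eta$-BIC) if
$$v\cdot x_i(v)-p_i(v)\ge v\cdot x_i(v')-p_i(v')-\eta\qquad\text{for all }i,v,v'.$$
We write $Rev(M,\mathbf D)$ for expected revenue, and $OPT(\mathbf D)$ for its supremum over IR, $0$-BIC mechanisms.

**Definition 1 (Regularity).** A distribution with $q(z)=\Pr[v\ge z]$ is *regular* if its link function $1/q$ is convex on $\{z\ge0:q(z)>0\}$.

This includes all distributions with nondecreasing virtual values (Guo et al., 2021, Lemma 3.4).

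### 2.2. Two Standard Tools

Suppose that each bidder independently draws a uniform *label* $t\in[N]$. An array $x_{ij}(t)$ is *feasible* if some allocation rule gives item $j$ to bidder $i$ with probability $x_{ij}(t)$, conditional on her label being $t$. Feasibility is a separate condition for each item. It is preserved by lowering entries and by permuting the labels of any one pair $(i,j)$. The feasible arrays form a polytope with a separation oracle running in polynomial time (Cai et al., 2012; Alaei et al., 2012).

The second tool is attributed to Nisan (see Balcan et al., 2005).

**Lemma 1 (Discounting).** *Suppose that $(x,p)$ is within $\eta$ of a buyer's best option in a compact menu. If all prices are multiplied by $1-s$, where $0<s<1$, she pays at least $(1-s)(p-\eta/s)$.*

*Proof.* If she now chooses $(x',p')$, then $v\cdot x'-(1-s)p'\ge v\cdot x-(1-s)p$. Adding $v\cdot x-p\ge v\cdot x'-p'-\eta$ gives $sp'\ge sp-\eta$. ∎

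## 3. Testable Learning for Multi-Item Auctions

Call $M$ *$(\rho,\eta)$-good* for $\mathbf D$ if it is IR and $\eta$-BIC, and $Rev(M,\mathbf D)\ge\rho\,OPT(\mathbf D)-\eta$.

**Definition 2 (Tester-Learner).** A *$(\rho,\eta,\delta)$-tester-learner* for a class $\mathcal D$ receives i.i.d. samples from $\mathbf D$. It either rejects, or accepts and outputs a mechanism.

- *Soundness:* For every $\mathbf D=\prod_iD_i$, the probability that it accepts with a mechanism that is not $(\rho,\eta)$-good is at most $\delta$.
- *Completeness:* For every $\mathbf D\in\mathcal D$, it accepts with probability at least $1-\delta$.

The bounded range and the additive error rule out the invisible tails behind the impossibility result of Kher & Zampetakis (2025, Theorem 3). What remains is invisible correlation.

## 4. A Tester for Item Independence

Let $\epsilon$ be small with $1/\epsilon$ an integer. Put $\gamma=1/\lceil20nm/\eta\rceil$ and $\Gamma=\{0,\gamma^2,2\gamma^2,\dots,1\}$. We write $\lfloor v\rfloor$ for $v$ rounded down to $\Gamma^m$.

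**Algorithm 1 (Tester).** The input is $v_i^1,\dots,v_i^N$ for each bidder $i$.

1. Round the samples down to $\Gamma^m$. For each $(i,j)$, cap the rounded values at the largest grid point that at least $\gamma^2N$ of them reach. Call the results $\hat v_i^t$.
2. For each $i$, let $v=\hat v_i^t$ for a uniform label $t$, and check:
   - **(T1)** $\Pr[v_j\ge y,\,v_l\ge z]\le(1+\epsilon^3)\Pr[v_j\ge y]\Pr[v_l\ge z]$ for all $j\ne l$ and $y,z\in\Gamma$.
   - **(T2)** $z\Pr[v_j\ge z]\le16\,y\Pr[v_j>y]$ for all $j$ and all grid points $0<y<z$ with $\Pr[v_j>y]\le1/4$.
3. Accept if all checks pass.

**Lemma 2 (Completeness).** *Let $N\ge\mathrm{poly}(1/\epsilon,1/\gamma)\log(2/\delta)$, and let each $D_i$ be pairwise independent. With probability at least $1-\delta$, (T1) holds for every bidder, and so does (T2) if the marginals are regular.*

The proof is in Appendix A.

## 5. Testable Learning up to $1-1/e$

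The optimal auction for the sample overfits, since it may offer a separate option to each sampled type. Its revenue is still an upper estimate of $OPT(\mathbf D)$. We compress it to an auction whose size does not depend on $N$, keeping nearly a $1-1/e$ fraction of the revenue.

**Definition 3 (Tariffs).** A *tariff* consists of a fee $F\ge0$ and, for each item, a schedule $(\xi_j,\pi_j):\Gamma\to[0,1]\times\mathbb R_{\ge0}$ satisfying
$$z\xi_j(z)-\pi_j(z)\ge\max\{0,\ z\xi_j(z')-\pi_j(z')\}\qquad\text{for all }z,z'\in\Gamma.$$
Under it, type $v$ receives $(\xi_j(v_j))_j$ and pays $F+\sum_j\pi_j(v_j)$. A *tariff menu* is a list of tariffs, in order of decreasing fee, that contains the empty tariff. Each type takes the first tariff that maximizes her utility.

The outcome of a tariff menu is truthful and individually rational on $\Gamma^m$. So is any average of such outcomes.

Competition between bidders enters through *cost functions* $c(x)=\sum_jc_j(x_j)$. Each $c_j$ is convex, nondecreasing and piecewise linear, with $c_j(0)=0$.

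**Lemma 3 (Compression).** *Let $v$ be uniform over $N$ labelled points of $\Gamma^m$ satisfying (T1) and (T2). Suppose that each label has an option $(x,p)$, with $p\ge0$, which it weakly prefers to $(0,0)$ and to all the other options. For every cost function $c$, there is a menu of at most*
$$\Lambda=(m|\Gamma|+1)^{k+2}\ \text{ tariffs},\qquad k=\exp(O(\epsilon^{-7})),$$
*whose outcome $(x',p')$ satisfies*
$$\mathbb E[p'-c(x')]\ge\rho\,\mathbb E[p]-\mathbb E[c(x)],\qquad\rho=1-1/e-O(\epsilon).$$
*It can be computed in time polynomial in $\Lambda$ and the input length. Under (T1) alone, the same holds with $\rho=\frac12(1-1/e)-O(\epsilon)$.*

The proof is in Appendix B. The constant arises as follows. Split the items into a tail and a core, and let $S$ be the buyer's value for the core. Let $U(s)$ be her best utility when she values only the tail and all prices are multiplied by $s$. For any correlation,
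$$(1-1/e)\,p\le U(1/e)-U(1)+S.$$
The difference $U(1/e)-U(1)$ is her expected payment when $s$ has density $1/s$ on $[1/e,1]$. The endpoint $1/e$ is what makes this density integrate to one. The proof chooses the split so that an entry fee collects nearly all of $S$ while the tail needs few options.

Let $\widehat{OPT}$ be the maximum of $\sum_i\mathbb E_t[p_i(t)]$ over feasible $x$ and $p\ge0$ such that each $\hat v_i^t$ weakly prefers $(x_i(t),p_i(t))$ to $(0,0)$ and to the options of her other labels.

**Algorithm 2 (Learner).** Set $K=2nm/\gamma^2$ and $T=(K/\gamma)^2$, and start with weights $w_{ij}(t)=0$.

1. Solve the linear program for $\widehat{OPT}$, obtaining $(x^*,p^*)$.
2. For $s=1,\dots,T$:
   - For each $(i,j)$, sort the numbers $w_{ij}(t)$ and $x^*_{ij}(t)$ separately into nondecreasing lists $w_{(t)}$ and $x_{(t)}$, with $x_{(0)}=0$. Let $c_{ij}$ have slope $w_{(t)}$ on $(x_{(t-1)},x_{(t)}]$ and slope $w_{(N)}$ beyond $x_{(N)}$.
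   - Apply Lemma 3 to $(x_i^*,p_i^*)$ with these costs, obtaining $(x_i^s,p_i^s)$.
   - Let the rule $A^s$ give each item to the bidder of largest weight, breaking ties by index. Let $a^s$ be its feasible array.
   - Replace $w$ by $w+\gamma(x^s-a^s)$, clipped to $[0,K]$.
3. Let $\bar x,\bar p,\bar a$ be the averages over $s$, and let $\bar A$ be the uniform mixture of the rules $A^s$. Output the auction built from them in Appendix C.3.

**Theorem 4.** *Let $\epsilon,\eta,\delta\in(0,1)$. Consider $n$ independent additive bidders with values in $[0,1]^m$. The class in which each bidder's values are pairwise independent and regular has a $(1-1/e-\epsilon,\eta,\delta)$-tester-learner using*
$$(2nm/\eta)^{\exp(O(\epsilon^{-7}))}\,\mathrm{polylog}(2/\delta)$$
*samples and time. Its auctions are also individually rational ex post. Without regularity, the same holds with ratio $\frac12(1-1/e)-\epsilon$.*

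The proof is in Appendix C.

## 6. Information-Theoretic Lower Bound

**Theorem 5.** *For every $\epsilon\in(0,1/e]$ there are $c,\eta>0$ such that, for one additive bidder and all sufficiently large $m$, no algorithm with at most $e^{cm}$ samples does either of the following.*

1. *It is a $(1-1/e+\epsilon,\eta,1/3)$-tester-learner for regular product distributions on $[0,1]^m$.*
2. *On every $\lfloor cm\rfloor$-wise independent distribution on $[0,1]^m$ with regular marginals, it outputs a $(1-1/e+\epsilon,\eta)$-good mechanism with probability at least $2/3$.*

Before rescaling, the instance has one large item with monopoly revenue about $1$, and many small items of total value about $e-2$. Under independence, the seller earns at most about $e-1$. In the hidden alternative, the value of the large item determines a short list of possible sets of valuable small items. The seller bundles each lottery for the large item with the matching sets. A buyer who takes another type's lottery then forfeits $e-2$, and this slack lets the seller earn about $e$. The proof is in Appendix D.

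## 7. Conclusion

For independent additive bidders with bounded regular values, testing item independence instead of assuming it costs a $1/e$ fraction of revenue in the worst case. Two questions remain. For arbitrary marginals, our results place the threshold between $\frac12(1-1/e)$ and $1-1/e$, and its exact value is open. We also do not know whether the degree of the polynomial in Theorem 4 can be made independent of $\epsilon$.

# Appendix: Missing Proofs

## A. Proof of Lemma 2

Let $q_j(z)$ and $\hat q_j(z)$ be the true and the uncapped empirical probabilities of $v_j\ge z$, for $z\in\Gamma$. By Hoeffding's inequality and a union bound, with probability $1-\delta$ all these probabilities, and all probabilities of $\{v_j\ge y,v_l\ge z\}$, are estimated to within $\Delta=\epsilon^3\gamma^4/4$.

Consider an instance of (T1) or (T2) whose left side is nonzero. Capping has not changed the probabilities in it, and each of its marginal probabilities is at least $\gamma^2$.

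For (T1), the left side is at most
$$(\hat q_j(y)+\Delta)(\hat q_l(z)+\Delta)+\Delta\le\hat q_j(y)\hat q_l(z)+4\Delta\le(1+\epsilon^3)\hat q_j(y)\hat q_l(z).$$

For (T2), let $y'=y+\gamma^2\le\min(2y,z)$. At $y'$ and $z$, the true and empirical tails agree within a factor of two, so $q_j(y')\le1/2$. Convexity gives $1/q_j(y')\le1+y'/(zq_j(z))$, and hence $zq_j(z)\le2y'q_j(y')$. Therefore
$$z\hat q_j(z)\le4y'q_j(y')\le16y\,\hat q_j(y').\qquad∎$$

## B. Proof of Lemma 3

Expectations are over the uniform label, whose type is $v$ and whose option is $(x,p)$. Put $R=\mathbb E p$ and $\lambda=(1-\epsilon)^{1/\epsilon}\in[1/4,1/e]$. The *profit* of a menu is $\mathbb E[p'-c(x')]$.

We list polynomially many candidate menus, and the algorithm returns the most profitable one. The empty menu suffices unless $R>\mathbb Ec(x)$, so assume this.

Every nonnegative nondecreasing function on $\Gamma$ is a nonnegative combination of threshold functions. Thus (T1) gives, for any two such functions $F,G$,
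$$\mathbb E[F(v_j)G(v_l)]\le(1+\epsilon^3)\,\mathbb EF(v_j)\,\mathbb EG(v_l)\qquad(j\ne l).\tag{1}$$

### B.1. Slices and Simple Menus

View item $j$ as an interval $(0,1]$ of *slices*, and let $\kappa_j(a)=(1+\epsilon)c_j'(a)$. All derivatives are left derivatives. We offer slices at *strike prices* of at least $\kappa_j(a)$. The bidder buys the offered slices whose strike is below $v_j$. She receives the item with probability equal to their total length and pays the integral of their strikes.

This is a valid schedule. The integral of $c_j'$ over any set of length $\xi$ is at least $c_j(\xi)$. Hence profit is at least the fees collected plus the integral of $(\text{strike}-c_j')$ over the slices sold.

Let $\mathcal M$ consist of the given options and $(0,0)$, and let $u(v)$ be the best utility in $\mathcal M$. Let $r_j(a)$ be the slope of the lower convex hull of $\{(y_j,\pi):(y,\pi)\in\mathcal M\}$, with $r_j=\infty$ to the right of the hull. Then $r_j$ is nonnegative and nondecreasing, and
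$$\pi\ge\int_0^{y_j}r_j\quad\text{for }(y,\pi)\in\mathcal M,\qquad u(v)\ge\int_0^1(v_j-r_j)^+.\tag{2}$$

Define
$$Z_j=\int_0^1(v_j-\kappa_j)^+,\qquad d_j^s=(v_j-\kappa_j-sr_j)^+,\qquad h_j=d_j^\lambda-d_j^1,\qquad H_j=\int_0^1h_j.$$
Both $Z_j$ and $H_j$ are nondecreasing in $v_j$. Where $r_j=\infty$ we have $h_j=0$. Elsewhere, since $1-\lambda\le3\lambda$,
$$0\le h_j\le3\lambda r_j\,\mathbf 1\{v_j>\kappa_j+\lambda r_j\}.\tag{3}$$
Write $Z_{-j}=\sum_{l\ne j}Z_l$. Let $j^*$ maximize $Z_j$, and put $W=Z_{-j^*}$.

The first candidates offer all slices in one of three ways:

- (a) at strikes $\kappa_j$, with the best separate access charge for each item, included in its schedule;
- (b) at strikes $\kappa_j$, with one fee, which is zero or a value taken by $\sum_jZ_j$;
- (c) at strikes $\kappa_j+\lambda r_j$, with no fee.

If any has profit at least $R$, we are done. Otherwise, for all $z>0$,
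$$\sum_j\Pr[Z_j\ge z]\le\frac Rz,\qquad\Pr\Big[\sum_jZ_j\ge z\Big]\le\frac Rz,\tag{4}$$
$$\mathbb E\sum_j\int_0^1\kappa_j\mathbf 1\{v_j>\kappa_j\}\le\frac{2R}\epsilon,\qquad\sum_j\mathbb EH_j\le3R.\tag{5}$$
The four bounds come from (a), from (b), from (b) with zero fee, and from (c) together with (3).

**Claim 6.** *We have $\mathbb E\sum_j\min(Z_j,R)\le32R$. For every event $\mathcal E$, $\mathbb E[W\mathbf 1_{\mathcal E}]\le47R\Pr[\mathcal E]^{1/3}$.*

*Proof.* For $y\ge R$, let $X_y=\sum_j\min(Z_j,y)$ and $\mu_y=\mathbb EX_y$. By (4), $\sum_j\mathbb E\min(Z_j,y)^2\le2Ry$. By (1), $\mathbb EX_y^2\le2Ry+2\mu_y^2$.

If $\mu_y^2\ge Ry$, the Paley–Zygmund inequality gives $\Pr[X_y\ge\mu_y/2]\ge1/16$, and (4) gives $\mu_y\le32R$. In either case $\mu_y\le32\sqrt{Ry}$. This proves the first statement and shows $\mathbb EX_y^2\le46^2Ry$.

Let $N_z$ count the items with $Z_j>z$. Then $W\le X_y+\int_y^\infty(N_z-1)^+dz$. By (1) and (4), $\mathbb E(N_z-1)^+\le\mathbb E\binom{N_z}2\le(R/z)^2$. Cauchy–Schwarz now gives
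$$\mathbb E[W\mathbf 1_{\mathcal E}]\le46\sqrt{Ry\Pr[\mathcal E]}+R^2/y.$$
Take $y=R\Pr[\mathcal E]^{-1/3}$. ∎

### B.2. The Core and the Tail

Set $\theta=\epsilon^3R$, $L=4\cdot3^{544/\epsilon^7}$ and $k=L/\epsilon^6$. Let $q_j=\Pr[Z_j>\theta]$, so that $\sum_jq_j\le\epsilon^{-3}$ by (4).

A slice $a$ of item $j$ is in the *core* if $\Pr[v_j>\kappa_j(a)]\ge Lq_j$, and in the *tail* otherwise. The core is an interval $(0,a_j]$. Define
$$Y_j=\int_0^{a_j}(v_j-\kappa_j)^+,\qquad X=\sum_j\min(Y_j,\theta),\qquad\mu=\mathbb EX.$$
Claim 6 gives $\mu\le32R$.

If $q_j>0$, let $\tau_j$ be the least grid value of $v_j$ for which $Z_j>\theta$, and let $b_j=\max_{z\in\Gamma,\,z\ge\tau_j}z\Pr[v_j\ge z]$. Otherwise let $b_j=0$. The next claim says that large values contribute little revenue through core slices. It is the only use of (T2).

**Claim 7.** $\sum_ja_jb_j\le\epsilon^6R$.

*Proof.* Fix $j$ with $q_j>0$ and a core slice $a$. Let $V(s)=\max\{z\in\Gamma:\Pr[v_j\ge z]\ge s\}$. For uniform $s\in(0,1)$, $V(s)$ has the law of $v_j$.

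If $q_j<s<Lq_j/4$, then $\kappa_j(a)<V(s)<\tau_j$ and $\Pr[v_j>V(s)]<s<1/4$. So (T2) gives $b_j\le16sV(s)$. Integrating over $s$,
$$\mathbb E\big[v_j\mathbf 1\{\kappa_j(a)<v_j<\tau_j\}\big]\ge\frac{b_j}{16}\ln\frac L4.$$
Integrate over the core slices, sum over $j$, and write $v_j=(v_j-\kappa_j)+\kappa_j$. The first part totals at most $\mu$, because $Y_j\le\theta$ when $v_j<\tau_j$. The second totals at most $2R/\epsilon$ by (5). Hence $\ln(L/4)\sum_ja_jb_j\le544R/\epsilon$. ∎

Call item $j$ *active* if $v_j>\kappa_j(a)$ for some tail slice $a$. This has probability at most $Lq_j$. Let $\mathcal A$ be the event that some $Y_j$ exceeds $\theta$, and $\mathcal B$ the event that more than $k$ items are active. Then
$$\Pr[\mathcal A]\le\epsilon^3,\qquad\Pr[\mathcal B]\le\epsilon^3,\qquad\mathbb E\Big[\mathbf 1_{\mathcal B}\sum_jH_j\Big]\le6\epsilon^3R.\tag{6}$$

For the first bound, if $\{Y_j>\theta\}$ has positive probability, it equals $\{v_j\ge z\}$ for a grid point $z\ge\tau_j$ with $a_jz>\theta$. Its probability is therefore at most $a_jb_j/\theta$, and Claim 7 applies. The second bound is Markov's inequality. For the third, bound $\mathbf 1_{\mathcal B}$ by $1/k$ times the number of active items other than $j$, and use (1) and (5).

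Finally, let $\phi_j=\int_0^{a_j}h_j$. By (3), $\mathbb E[h_j(a)\mathbf 1\{Z_j>\theta\}]\le3b_j$ for each $a$. Thus
$$\mathbb E\sum_j\phi_j\mathbf 1\{Z_j>\theta\}\le3\epsilon^6R.\tag{7}$$

### B.3. Three Pointwise Inequalities

Our target is $f=(1-\lambda)p-(1+\epsilon)c(x)$. Since $\mathbb Ec(x)<R$,
$$(1-1/e-\epsilon)R-\mathbb Ec(x)\le\mathbb Ef\le R.\tag{8}$$
Since $p=v\cdot x-u(v)$,
$$f=\sum_j\int_0^{x_j}(v_j-\kappa_j)-\lambda p-u(v).\tag{9}$$

Fix $j$. By (2), the first two terms of (9) total at most $\int_0^1d_j^\lambda+Z_{-j}$, and $u(v)\ge\int_0^1d_j^1$. Therefore
$$f\le H_j+Z_{-j}.\tag{10}$$

Enlarge $\mathcal M$ to $\mathcal M'$ as follows. For each item $j$ and each right endpoint $\xi>a_j$ of a step of $\kappa_j$ or $r_j$, add the single-item option $(\xi e_j,\int_{a_j}^\xi r_j)$ if its price is finite.

An option $(y,\pi)\in\mathcal M'$ defines a *permit*: the right to buy the tail slices $(a_j,y_j]$ of every item at strikes $\kappa_j$. The interval is empty if $y_j\le a_j$. If the permit costs $s\pi$, the bidder's best utility is
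$$U(s)=\max_{(y,\pi)\in\mathcal M'}\Big\{\sum_j\int_{(a_j,y_j]}(v_j-\kappa_j)^+-s\pi\Big\}.$$
Put $H=U(\lambda)-U(1)\ge0$.

We have $U(1)\le u(v)$. This is immediate for the original options and follows from (2) for the added ones. Moreover, the first two terms of (9) total at most $U(\lambda)+\sum_jY_j$. Hence
$$f\le H+\sum_jY_j.\tag{11}$$

Since $d_j^\lambda$ is nonincreasing in the slice, the added options and $(0,0)$ give $U(\lambda)\ge\int_{a_j}^1d_j^\lambda$. Every option in $\mathcal M'$ has $\pi\ge\int_{(a_j,y_j]}r_j$, so $U(1)\le\int_{a_j}^1d_j^1+Z_{-j}$. Thus $H\ge H_j-\phi_j-Z_{-j}$, and (10) gives
$$f\le H+\phi_j+2Z_{-j}.\tag{12}$$

We now use one inequality in each of three cases.

- On $\mathcal B$, use (10) with $j=j^*$.
- On $\mathcal A\setminus\mathcal B$, use (12) with $j=j^*$. Here $Z_{j^*}>\theta$.
- Elsewhere, use (11). Here $\sum_jY_j=X$.

Together they give
$$f\le H\mathbf 1_{\mathcal B^c}+X+2W\mathbf 1_{\mathcal A\cup\mathcal B}+\mathbf 1_{\mathcal B}\sum_jH_j+\sum_j\phi_j\mathbf 1\{Z_j>\theta\}.$$
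By Claim 6, (6) and (7),
$$\mathbb Ef\le\mathbb E[H\mathbf 1_{\mathcal B^c}]+\mu+O(\epsilon R).\tag{13}$$

### B.4. Collecting Both Terms

*The tail.* Let $s_l=(1-\epsilon)^l$ for $0\le l\le1/\epsilon$. If an option of price $\pi^{(l)}$ attains $U(s_l)$, then
$$U(s_l)-U(s_{l-1})\le(s_{l-1}-s_l)\pi^{(l)}=\frac{\epsilon}{1-\epsilon}\,s_l\pi^{(l)}.$$
Summing over $l\ge1$ shows that the permit payment $s_l\pi^{(l)}$, averaged over these $l$, is at least $(1-\epsilon)H$.

The values of all permits depend only on the active items and their values. For each $l$, keep the empty permit and one optimal permit for each such pattern with at most $k$ active items. This keeps at most $(m|\Gamma|+1)^k+1$ permits, and every type outside $\mathcal B$ still attains $U(s_l)$. For some $l$, the retained permits therefore collect at least $(1-\epsilon)\mathbb E[H\mathbf 1_{\mathcal B^c}]$.

*The core.* Offer the right to buy all core slices at strikes $\kappa_j$ for the fee $(\mu-\epsilon R)^+$. This right is worth $\sum_jY_j\ge X$. By (1),
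$$\mathrm{Var}(X)\le\theta\mu+\epsilon^3\mu^2=O(\epsilon^3R^2).$$
By Chebyshev's inequality, the fee is paid with probability $1-O(\epsilon)$. It thus collects at least $\mu-O(\epsilon R)$.

*Both together.* The two offers concern disjoint slices, so the bidder decides on them separately. Pairing each permit with acceptance or refusal of the core gives at most $\Lambda$ tariffs. We include this menu as a candidate for every $l$. By (13), one of these menus has profit at least $\mathbb Ef-O(\epsilon R)$. With (8), this proves the lemma under (T1) and (T2).

### B.5. Arbitrary Marginals

Without (T2), let $z_j$ be the real number with $\int_0^1(z_j-\kappa_j)^+=\theta$. Define permits from $\mathcal M$ using the slices $(0,y_j]$ at strikes $\max(\kappa_j,z_j)$, and define $U$ and $H$ accordingly. Call $j$ active if $v_j>z_j$. This has probability $q_j$, so the two bounds on $\mathcal B$ in (6) still hold.

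Substitute the identity
$$(v_j-\kappa_j)^+=(v_j-\max(\kappa_j,z_j))^++(\min(v_j,z_j)-\kappa_j)^+$$
in the derivation of (11). This gives $f\le H+X'$, where $X'=\sum_j\min(Z_j,\theta)$. Using (10) on $\mathcal B$,
$$\mathbb Ef\le\mathbb E[H\mathbf 1_{\mathcal B^c}]+\mathbb EX'+O(\epsilon R).$$
As in B.4, the permits alone collect $(1-\epsilon)\mathbb E[H\mathbf 1_{\mathcal B^c}]$, and candidate (b) collects $\mathbb EX'-O(\epsilon R)$. The better of the two has profit at least $\frac12\mathbb Ef-O(\epsilon R)$. Now apply (8). ∎

## C. Proof of Theorem 4

We run Algorithm 1, omitting (T2) for arbitrary marginals, and run Algorithm 2 if it accepts. Completeness is Lemma 2. For soundness, let $d=T\Lambda(2m|\Gamma|+1)$, and take $N=\mathrm{poly}(d)\log(2/\delta)$ for a sufficiently large polynomial. Note that $d$ does not depend on $N$.

### C.1. The Empirical Optimum Is an Upper Estimate

We show that, with probability at least $1-\delta/2$,
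$$\widehat{OPT}\ge OPT(\mathbf D)-9nm\gamma.\tag{14}$$
This is the matching argument of Hartline et al. (2011) and Daskalakis & Weinberg (2012).

Fix an IR, $0$-BIC mechanism with revenue within $\gamma$ of the optimum. Denote its expected allocations, payments and utilities by $x_i,p_i,u_i$. Running its allocation rule on the unrounded samples, with independent uniform labels, gives a feasible array $y_i(t)$.

Each $y_{ij}(t)$ is an average over tuples of the other bidders' labels. Group these tuples into orbits under simultaneous cyclic shifts. Each orbit gives $N$ independent draws of the other bidders' values, so Hoeffding's bound applies to $y_{ij}(t)$ by convexity of the exponential. With probability $1-\delta/2$, for all $i$ and $t$,
$$\|y_i(t)-x_i(v_i^t)\|_\infty\le\gamma^2,\qquad\mathbb E_t\,p_i(v_i^t)\ge\mathbb E_{D_i}p_i-m\gamma.$$

Fix a bidder and drop the subscript $i$. Let $e_t=\|v^t-\hat v^t\|_1+m\gamma^2$, whose average is at most $3m\gamma^2$. Match labels $t$ to options $t'$, allowing either to stay unmatched, with weights
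$$\hat v^t\cdot y(t')-(1-\gamma)p(v^{t'}).$$
Each weight is at most $u(v^t)+e_t+\gamma p(v^{t'})$. For $t'=t$ it is at least $u(v^t)-e_t+\gamma p(v^t)$. Comparing a maximum-weight matching with the identity, and using $u\ge0$, gives
$$\frac1N\sum_{t'\text{ matched}}p(v^{t'})\ge\mathbb E_t\,p(v^t)-6m\gamma.$$

By linear programming duality, there are nonnegative surcharges on the options under which each label prefers its assigned outcome. Unmatched labels receive $(0,0)$. The new array comes from $y$ by permuting labels and lowering entries, so it is feasible. The bidder pays at least $\mathbb E_t\,p(v^t)-7m\gamma$. Summing over bidders proves (14).

### C.2. The Averaged Menus Are Nearly Feasible

Assume that the tester accepts. Write $\langle w,x\rangle=\sum_{i,j}\mathbb E_t[w_{ij}(t)x_{ij}(t)]$. Consider round $s$, with weights $w^s$.

For each $(i,j)$, permute $x^*_{ij}$ so that it is sorted in the same order as $w^s_{ij}$, and call the result $\tilde x$. This array is feasible, so $\langle w^s,\tilde x\rangle\le\langle w^s,a^s\rangle$. By construction, $\tilde x_{ij}(t)$ maximizes $y\mapsto w^s_{ij}(t)y-c_{ij}(y)$ on $[0,1]$. Permuting does not change expected costs, so
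$$\langle w^s,x^s\rangle-\sum_i\mathbb E_tc_i(x_i^s)\le\langle w^s,a^s\rangle-\sum_i\mathbb E_tc_i(x_i^*).$$
Combining this with Lemma 3,
$$\sum_i\mathbb E_t\,p_i^s\ge\rho\,\widehat{OPT}+\langle w^s,x^s-a^s\rangle.$$

Projected online gradient ascent with step $\gamma$, diameter $D$ and gradient norms at most $G$ has average regret at most $D^2/(2\gamma T)+\gamma G^2/2$ (Zinkevich, 2003). Here $D^2=K^2nm$ and $G^2=nm$, so the average regret is at most $nm\gamma$.

Let $\Delta=\sum_{i,j}\mathbb E_t(\bar x_{ij}-\bar a_{ij})^+$. Comparing with the fixed weights $K\mathbf 1\{\bar x>\bar a\}$ gives
$$\sum_i\mathbb E_t\,\bar p_i\ge\rho\,\widehat{OPT}+K\Delta-nm\gamma.\tag{15}$$
The left side is at most $nm$. Hence $\Delta\le2nm/K=\gamma^2$.

### C.3. The Auction

The functions $\bar x_i,\bar p_i$ are defined on all of $\Gamma^m$. The *level* of report $v$ for item $j$ is $\bar x_{ij}(\lfloor v\rfloor)$ rounded down to a multiple of $\gamma$. The level of label $t$ is that of $\hat v_i^t$.

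Let $\alpha_{ij}(\ell)$ be the mean of $\bar a_{ij}(t)$ over labels of level $\ell$. Call $\ell$ *exceptional* for $(i,j)$ if it has no labels or if $\alpha_{ij}(\ell)<\ell-\gamma$. Allocate item $j$ as follows.

- If two or more bidders have exceptional levels, withhold it.
- If exactly one does, give it to her with probability equal to her level.
- If none does, draw for each bidder a uniform label of her level and run $\bar A$ for item $j$. A winner $i$ of level $\ell$ keeps the item with probability $\min(1,\ell/\alpha_{ij}(\ell))$.

A bidder who reports $v$ pays her rounded reported value for the items she receives, multiplied by
$$\frac{\bar p_i(\lfloor v\rfloor)}{\lfloor v\rfloor\cdot\bar x_i(\lfloor v\rfloor)},$$
with $0/0=0$. This factor is at most one, so the auction is individually rational ex post.

Suppose first that the other bidders' levels come from uniform labels. By Markov's inequality, some other bidder is exceptional with probability at most $\Delta/\gamma\le\gamma$. A bidder of nonexceptional level $\ell$ therefore wins with probability between $\min(\ell,\alpha_{ij}(\ell))-\gamma$ and $\ell$. A bidder of exceptional level wins with probability between $\ell-\gamma$ and $\ell$. In both cases, the probability lies in $[\ell-2\gamma,\ell]$.

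### C.4. Generalization

An average of $T$ menus with $\Lambda$ tariffs each has $d$ real parameters. For fixed $v\in\Gamma^m$, the chosen tariffs are determined by the signs of at most $T\Lambda^2$ linear forms in these parameters. Given the choices, $\bar x_{ij}(v)$ and $\bar p_i(v)$ are linear in the parameters.

By counting cells of hyperplane arrangements, the sets $\{v:\bar x_{ij}(v)\ge a\}$ and $\{v:\bar p_i(v)\ge a\}$ cut out at most $(sT\Lambda)^{O(d)}$ subsets of any $s$ points. Their VC dimension is thus $O(d\log d)$. With probability $1-\delta/2$, the rounded, uncapped samples estimate the probability of every such set, for every bidder, to within $\gamma^3$. Assume this event and (14).

Capping changes at most an $m\gamma^2$ fraction of each bidder's samples. So for each item, the true and empirical laws of the other bidders' levels are within total variation distance $n(m+2)\gamma^2\le\gamma$.

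By C.3, every report $v$ now wins item $j$ with probability within $4\gamma$ of $\bar x_{ij}(\lfloor v\rfloor)$. Its expected payment is within $4m\gamma$ of $\bar p_i(\lfloor v\rfloor)$. The utility of type $v$ from report $v'$ is therefore within $9m\gamma$ of
$$\lfloor v\rfloor\cdot\bar x_i(\lfloor v'\rfloor)-\bar p_i(\lfloor v'\rfloor).$$
This expression is maximized at $v'=v$. The auction is thus $18m\gamma$-BIC, and hence $\eta$-BIC.

Its revenue is at least $\sum_i\mathbb E_t\bar p_i-5nm\gamma$. By (14) and (15), this is at least
$$\rho\,OPT(\mathbf D)-15nm\gamma\ge\rho\,OPT(\mathbf D)-\eta.$$
Dividing $\epsilon$ by an absolute constant gives the stated ratios.

All steps take time polynomial in $N$ and $d$. Bit lengths stay polynomial across rounds: entries of $a^s$ are multiples of $N^{1-n}$, and entries of $x^s$ are lengths of unions of intervals whose endpoints are $0$, $1$ or entries of $x^*$. ∎

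## D. Proof of Theorem 5

Notation in this appendix is local. Put $C=e-2$ and $\gamma=\epsilon/10$. We use values in $[0,1/h]$ for a constant $h=h(\epsilon)$. Multiplying all values, and $\eta$, by $h$ then gives the theorem. Asymptotics are as $m\to\infty$.

### D.1. A Lottery with Slack $e-2$

Let $G$ be geometric with $\Pr[G=g]=(1-\beta)\beta^g$ for $g\ge0$, where $\beta=1/(e-1)$. Let $\ln r$ be the sum of $G$ independent uniform variables on $[0,1]$, and let $\xi$ be the distribution function of $\ln r$. Conditioning on the first summand gives
$$(e-1)\xi(t)=C+\int_{t-1}^t\xi(s)\,ds\qquad(t\ge0).\tag{16}$$

Define
$$x(v)=\Pr[r\le v],\qquad P(v)=\mathbb E[er\mathbf 1\{r\le v\}],\qquad\Phi(v)=\mathbb E(v-er)^+.$$
We claim that, for all $v,v'\ge0$,
$$vx(v')-P(v')\le\Phi(v)\le vx(v)-P(v)+C.\tag{17}$$

The first inequality holds for each value of $r$. For the second, note that
$$\Phi(v)-vx(v)+P(v)=\mathbb E\big[(er-v)\mathbf 1\{v/e<r\le v\}\big].$$
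This is zero for $v<1$. For $v=e^t\ge1$, integration by parts shows that it equals
$$\Psi(t)=(e-1)e^t\xi(t)-\int_{t-1}^te^{1+s}\xi(s)\,ds.$$
By (16), $\Psi$ is absolutely continuous on $[0,\infty)$ with $\Psi(0)=C$, and almost everywhere
$$\Psi'(t)=e^t\big[(e-1)\xi'(t)-\xi(t)+\xi(t-1)\big]=0.$$
So $\Psi\equiv C$, which proves (17).

### D.2. The Product Distribution

Let $U_0,\dots,U_{m-1}$ be independent and uniform on $[0,1)$. Item $0$ has value $V$, and item $j\ge1$ has value $s_j$, where
$$V=\frac1{U_0+h},\qquad s_j=\frac{C+4\gamma}{(m-1)\ln(1+1/h)}\cdot\frac1{U_j+h}.$$
Call this distribution $D^0$. The variable $V$ has virtual value $hz^2$ at $z$, so all marginals are regular. The small items have total mean $C+4\gamma$.

Choose a prime $Q$ with $(C+4\gamma)/Q\le\gamma/2$. Then choose $h<1/2$ so small that
$$\mathbb E\sum_{j\ge1}s_j\mathbf 1\{U_j<1/Q\}\ge C+3\gamma,\qquad\mathbb EP(V)=e\,\mathbb E(1-hr)^+\ge e-\gamma.\tag{18}$$
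The first is possible because $\ln(1+1/(Qh))/\ln(1+1/h)\to1$ as $h\to0$. The second follows from monotone convergence.

Fix the small values. A truthful IR mechanism then induces one for item $0$, by subtracting the value of the allocated small items from the payment (Hart & Nisan, 2017). The induced revenue is at most $\sup_zz\Pr[V\ge z]\le1$. Hence $OPT(D^0)\le e-1+4\gamma$.

Apply Lemma 1 with $s=\sqrt\eta$ to the closure of a mechanism's set of options together with $(0,0)$. For a sufficiently small constant $\eta\le\gamma$, we obtain
$$Rev(M,D^0)\le e-1+5\gamma\quad\text{for every IR, $\eta$-BIC }M.\tag{19}$$
With one bidder, these two properties of $M$ do not depend on the distribution.

### D.3. The Hidden Correlation

Put $c_1=\gamma^2h^2/12$ and $K=\lceil e^{c_1m}\rceil$. For a sufficiently small constant $c\le c_1/3$, there is a subspace $\mathcal C\subseteq\mathbb F_Q^{m-1}$ of size at most $e^{c_1m}$ whose coordinates are uniform and $\lfloor cm\rfloor$-wise independent. This is the Gilbert–Varshamov construction: choose the columns of a generator matrix greedily, avoiding all combinations of fewer than $\lfloor cm\rfloor$ earlier columns.

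Draw independent uniform shifts $b_1,\dots,b_K\in\mathbb F_Q^{m-1}$. Given $b$, define $D^b$ as follows.

1. Draw an index $t\in[K]$ and a word $y\in\mathcal C$ uniformly.
2. Draw $U_0$ uniformly from $[(t-1)/K,t/K)$.
3. Independently draw each $U_j$ uniformly from $[z_j/Q,(z_j+1)/Q)$, where $z=b_t+y$ is read in $\{0,\dots,Q-1\}^{m-1}$.
4. Compute the values as in D.2.

For every $b$, conditional on $U_0$, the other $U_j$ are uniform and $\lfloor cm\rfloor$-wise independent. Thus every $D^b$ is $\lfloor cm\rfloor$-wise independent and has the same regular marginals as $D^0$.

We claim that
$$OPT(D^b)\ge e-2\gamma\quad\text{with probability }1-o(1)\text{ over }b.\tag{20}$$

Let $v_t=1/(t/K+h)$. For every $(t,y)$, offer the following option at price $P(v_t)$: item $0$ with probability $x(v_t)$, together with the set $S_{t,y}=\{j:(b_t+y)_j=0\}$. Also offer $(0,0)$.

Call a type generated from $(t,y)$ *typical* if she values $S_{t,y}$ at $C+2\gamma$ or more, and values every $S_{t',y'}$ with $t'\ne t$ at $\gamma$ or less.

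Over the joint draw of $b$ and the type, her small values are independent and at most $1/(h(m-1))$. Her own set is $\{j:U_j<1/Q\}$, whose mean value is bounded below in (18). Each set with another index is independent of her values and contains each item independently with probability $1/Q$. Its mean value is thus at most $\gamma/2$.

By Hoeffding's inequality, each of these at most $K|\mathcal C|$ conditions fails with probability at most $e^{-3c_1m}$. A union bound and Markov's inequality show that, with probability $1-o(1)$ over $b$, typical types have mass $1-o(1)$.

For large $m$, we have $v_t\le V<v_t+\gamma$. By (17), a typical type gets utility at least $\Phi(v_t)+2\gamma>0$ from her own option. An option with another index gives her at most $\Phi(V)+\gamma<\Phi(v_t)+2\gamma$. She therefore chooses an option with index $t$ and pays $P(v_t)$.

On $[0,1/h]$, the function $P$ is nondecreasing and at most $e/h$. Hence $\mathbb E_tP(v_t)\ge\mathbb EP(V)-e/(hK)$, and (18) gives (20).

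### D.4. Few Samples Do Not Reveal It

Run any algorithm on $N\le e^{cm}$ samples from $D^b$, with $b$ random. Sampled indices repeat with probability at most $N^2/K=o(1)$. Given distinct indices, the samples have the same conditional law as under $D^0$. The two sample distributions are thus within total variation distance $o(1)$.

Now condition on the samples and on the algorithm's randomness, and suppose that it outputs an IR, $\eta$-BIC mechanism $M$. The shifts of the unsampled indices remain independent and uniform.

The revenue $Rev(M,D^b)$ is an average of $K$ terms in $[0,2/h]$, and the $t$-th term depends only on $b_t$. For uniform $b_t$, its mean is the revenue of $M$ on $D^0$ conditional on index $t$. Since $N/K=o(1)$, Hoeffding's inequality and (19) give, with probability $1-o(1)$,
$$Rev(M,D^b)\le e-1+6\gamma.$$
By (20), however, a good mechanism must earn at least
$$(1-1/e+\epsilon)(e-2\gamma)-\eta\ge e-1+e\epsilon-3\gamma>e-1+6\gamma.$$

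So the algorithm outputs a good mechanism with probability $o(1)$. This rules out statement 2.

A tester-learner accepts $D^0$ with probability at least $2/3$, and hence accepts the random $D^b$ with probability at least $2/3-o(1)$. For some $b$, it therefore accepts with a mechanism that is not good with probability greater than $1/3$. This rules out statement 1. ∎

**Remark 8 (Why bidders are assumed independent).** Take one item and two bidders, with values of the form $1/(U+h)$. Divide $[0,1)$ into $K$ cells, and let the first bidder's cell be a random function of the second's. A price for the first bidder based on the second's report earns about $\ln(1/h)$. By the argument of D.4, a dominant-strategy, ex post IR mechanism learned from $o(\sqrt K)$ samples earns at most $2+o(1)$, and the samples look independent. Since $h$ and $K$ are arbitrary, no sample bound lets such mechanisms certify a constant ratio, for all $\eta>0$, against correlation across bidders.
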